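# Sampling the Aldous–Broder Walk in the Congested Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the history of a random walk is harder to sample in the CongestedClique model than the spanning tree that the walk leaves behind. For connected, unweighted, undirected $n$-vertex graphs, we sample the first-visit edges of a covering walk *in chronological order* in $\mathrm{poly}(\log n)$ rounds, within total variation distance $1/n^c$ for any constant $c$. In $\tilde O(\epsilon^{-2})$ rounds we also obtain every first-visit time of that walk within a factor $1\pm\epsilon$. The best previous bound for the order was $\tilde O(n^{0.657})$ rounds, by the algorithm of Pemmaraju, Roy, and Sobel (PODC 2025). The faster algorithm of Anari and Haqi (2026) returns only the tree.

In addition, we show that the logarithmic cost of the "doubling" technique can be avoided. On the same graphs, every vertex can obtain an exact random walk of length $n$ in $O(1)$ rounds with high probability, improving on $O(\log^2 n)$. As with doubling, walks from different vertices may be dependent. A walk of polynomial length $\tau$ takes $O(\lceil\tau/n\rceil)$ rounds, which is optimal for $\tau\le n^{2-\Omega(1)}$.

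## 1 Introduction

Aldous [Ald90] and Broder [Bro89] proved that the edges by which a random walk first enters the vertices of a graph form a uniform spanning tree. Pemmaraju, Roy, and Sobel [PRS25] implemented this process in the CongestedClique in $\tilde O(n^{1/2+\alpha})$ rounds, where $\alpha\approx0.157$ is the matrix multiplication exponent of the model. Anari and Haqi [AH26] then sampled the tree in polylogarithmically many rounds, replacing the walk by a Markov chain on trees.

The slower algorithm does something that the faster one does not. Because it follows the walk, it finds the edges in the order in which the walk discovers them. The tree does not determine this order. It does not tell us which vertex is found last, which half of the graph is found first, or how long the exploration takes. Moreover, the order looks inherently sequential, since the law of each discovery depends on the set of all earlier ones. This suggests a question that we have not seen asked:

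> *Is the history of the Aldous–Broder walk harder to sample than its tree?*

We show that it is not, up to polylogarithmic factors and a small relative error in the times. We also determine the cost of delivering every step of a walk, for lengths up to nearly $n^2$.

### 1.1 Preliminaries

Throughout, $G=(V,E)$ is a connected, simple, unweighted, undirected graph on $n$ vertices, and $n$ is large. The notation $\tilde O$ hides powers of $\log n$. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance. We write $c_0$ for a sufficiently large constant depending on $c$.

For a random walk $X_0,X_1,\dots$, let $0<t_1<\dots<t_{n-1}$ be the times at which it reaches a new vertex, and let $e_i=(X_{t_i-1},X_{t_i})$. We call $(e_1,\dots,e_{n-1})$ the *discovery sequence*. The walk covers the graph at time $t_{n-1}$.

### 1.2 Our Results

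**Main Result: The Discovery Sequence in Polylogarithmic Rounds.**

**Theorem 1.** *Let $G$ be as above, $v_0\in V$, and $1/n\le\epsilon\le1$. There is an $\tilde O(\epsilon^{-2})$-round CongestedClique algorithm in which one machine outputs $(\hat e_i,\hat t_i)_{i=1}^{n-1}$. The output can be coupled with a random walk from $v_0$ so that, w.h.p.,*
$$\hat e_i=e_i\quad\text{and}\quad|\hat t_i-t_i|\le\epsilon t_i\qquad\text{for all }i.$$
*With messages of $\tilde O(\epsilon^{-2})$ bits, the algorithm takes $O(1)$ rounds.*

In particular, the discovery sequence is sampled within total variation distance $n^{-c}$, although the underlying walk may have $\Theta(n^3)$ steps.

**Linear-Length Walks in Constant Rounds.** The second result of [PRS25] is a load-balanced form of the doubling algorithm of [BCX11]. It gives each vertex a walk of length $\tau$ in $O(\log\tau)$ rounds when $\tau=O(n/\log n)$, and in $O(\frac\tau n\log\tau\log n)$ rounds otherwise. We remove all the logarithms, with standard $O(\log n)$-bit messages.

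**Theorem 2.** *Let $G$ be as above and $\tau\le\mathrm{poly}(n)$. There is a CongestedClique algorithm that gives every machine an exactly distributed random walk of length $\tau$ from its own vertex, and that takes $O(\lceil\tau/n\rceil)$ rounds w.h.p. Walks of different machines may be dependent.*

*For fixed $\eta>0$ and $\tau\le n^{2-\eta}$, the worst-case round bound is optimal, even if only one machine must output its walk.*

Both algorithms use polynomial-time local computation.

### 1.3 Overview of Our Algorithms and Key Techniques

**A first attempt.** One could find each discovery by sampling the edge through which the walk leaves the set of visited vertices. This meets two bottlenecks.

- **Bottleneck 1.** The visited set is not known in advance, so the samples cannot be drawn in parallel.
- **Bottleneck 2.** Each exit distribution comes from a linear system, and there are about $n$ systems to solve.

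**Ordering shortcuts in advance.** We fix a hierarchy of clusters of small resistance diameter, and let the walk jump out of the largest fully visited cluster containing it. We bound the number of jumps *separately for each starting vertex and level*. These bounds are known beforehand and sum to $\tilde O(n)$, so all jumps can be drawn at once.

**Exits from random trees.** An exit edge can be read off a random spanning tree of the cluster with its exterior contracted. One machine can sample that tree from $\tilde O(n)$ random edges of $G$, whose distribution does not depend on the cluster. Thus no exit distribution is computed.

**Walking without doubling.** A machine holding a few random steps for every vertex can follow a walk until some vertex is revisited too often. We replace steps by *leaps* out of the set of vertices that the walk is likely to visit. Leaps rarely land twice in one place, so a constant number per vertex suffices.

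The difficulty is to find these sets without first taking a long walk. A semidefinite program, solved on a crude sparsifier, gives each vertex a small neighborhood. We prove that polylogarithmically many exits from these neighborhoods take the walk out of *any* fixed small set. That many exits can be composed in $O(1)$ rounds.

### 1.4 Barriers to Further Improvements

**Direction 1: Constant rounds in Theorem 1 with standard messages.** Our algorithm sends $n^2\,\mathrm{poly}(\log n)$ words. Jumps would apparently have to share edge samples, which threatens their independence.

**Direction 2: Exact times.** Our cost grows as $\epsilon^{-2}$, so the method does not give exact first-visit times efficiently.

**Direction 3: Directed graphs.** Both algorithms rely on reversibility, through effective resistances and spectral sparsification.

### 1.5 Other Related Work

Shortcutting visited clusters is due to Kelner and Mądry [KM09]. Bounding the number of shortcuts by resistance diameter comes from [MST15, Sch18], and nested clusters appear in the parallel algorithm of [AHSS21]. These works obtain shortcuts from linear systems. The tree chain in Section 2.2 is a version of the chain of Anari, Liu, and Vuong [ALV22], which is also used in [AH26]. Our timing method adapts Morris's approximate counter [Mor78]. Zheng [Zhe26] gives a formula for the joint law of the first-entrance forest and the discovery order.

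Distributed walks are usually built by stitching short ones [BCX11, DNPT13, ŁMOS20]. For machines with strongly sublinear memory, [ŁMOS20] gives conditional evidence that the logarithmic cost is necessary. Treating frequently revisited vertices separately is an idea from streaming [CKP+21].

Our semidefinite program resembles relaxations for small-set expansion [RST10], and its analysis uses the partition-of-unity argument of domain decomposition [TW05]. The block enumeration in Lemma 8 is a known technique; see [BCC+24].

### 1.6 Congested Clique Model

Machine $v$ initially knows the edges at vertex $v$. In each round, every pair of machines may exchange a *word* of $O(\log n)$ bits. Machines can flip coins of rational bias. We assume all degrees have been broadcast.

By Lenzen [Len13], routing and sorting take $O(1)$ rounds when each machine sends and receives $O(n)$ words. So does broadcasting $O(n)$ words. A load of $bn$ words can be split at random into $b$ such instances. It therefore takes $O(b)$ rounds w.h.p., or $O(1)$ rounds with $b$-word messages.

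We often use *reads*, in which each machine stores $O(n)$ key-value pairs and asks for $O(n)$ keys. Reads take $O(1)$ rounds, however popular a key is. Sort the pairs and requests together by key, with pairs first, and let each machine broadcast the last pair it holds. Every request can then be answered where it lies and routed back.

### 1.7 Resistances, Sparsifiers, and Random Trees

For a graph $H$ with weights $w$, let $L_H$ be its Laplacian and $R_H$ its effective resistance. For scalar or vector-valued $f$, put $\mathcal E_H(f)=\sum_{uv}w_{uv}\|f_u-f_v\|^2$.

We use standard facts from [LP16]. On a connected graph, $R_H$ is both a metric and a squared Euclidean distance. It does not increase under contraction, or when $L_H$ increases in the semidefinite order. Foster's theorem gives $\sum_ew_eR_H(e)\le|V(H)|$.

For $A\subsetneq V$, let $g_A$ be the inverse of $L_G[A,A]$, extended by zeros. A walk from $v$, stopped on leaving $A$, uses each directed edge out of $u$ an expected $g_A(v,u)$ times. Thus $g_A$ is nonnegative and increasing in $A$. For $v\in A$ and $z\notin A$,
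$$g_A(v,v)\ge1/n,\qquad g_A(v,u)\le R_G(v,z)\le n.\tag{1}$$

**Fact 1** ([SS11]; see [KLM+14, Lemma 1]). *Keep each edge of $H$ independently with probability $p_e\ge\min\{1,c_0w_eR_H(e)\log n\}$, giving it weight $w_e/p_e$. W.h.p. the resulting Laplacian lies between $\frac12L_H$ and $\frac32L_H$.*

**Fact 2.** *Let $T$ be a spanning tree of a connected weighted multigraph, drawn with probability proportional to the product of its weights.*

- *(a) $\Pr[e\in T]=w_eR(e)$* [LP16].
- *(b) The last edge of the path in $T$ from $v$ to $\rho$ is distributed as the edge by which a walk from $v$ first enters $\rho$* [Wil96].
- *(c) If $0<\Pr[e\in T]<1$, the laws of $T$ given $e\in T$ and given $e\notin T$ can be coupled to differ by one edge exchange* [FM92].

**Fact 3** [Bar96]. *Given an $n$-point metric $d$ and $r>0$, one can efficiently sample a partition into parts of diameter at most $r$ that separates each pair $u,v$ with probability $O(\log n)\,d(u,v)/r$.*

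**Fact 4** [BF96]. *From any start, a walk on $G$ visits $k\le n$ distinct vertices in expected time $O(k^3)$.*

The next lemma is assembled from known tools in the Appendix. We fix its $H$ and $\kappa$ in Sections 2 and 3.

**Lemma 1.** *For a fixed $\kappa=\mathrm{poly}(\log n)$, in $O(1)$ rounds all machines w.h.p. learn a graph $H$ on $V$, with $O(n)$ edges and polynomially bounded weights, such that $L_G\preceq L_H\preceq\kappa L_G$.*

In particular, $R_H\le R_G\le\kappa R_H$.

## 2 Sampling the Discovery Sequence in Polylogarithmic Rounds

### 2.1 Clusters and Jumps

Let $J=\lceil2\log_2n\rceil$ and $r_j=2^j/n$. For $0<j<J$, machine 1 applies Fact 3 to the metric $\kappa R_H$ with diameter $r_j$. By Foster's theorem, the expected weight of the edges of $H$ that are cut is $\tilde O(n/r_j)$. The best of $O(\log n)$ attempts meets this bound w.h.p. Since $L_G\preceq L_H$, it cuts $\tilde O(n/r_j)$ edges of $G$.

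Let $\mathcal P_j$ be the common refinement of the partitions chosen at levels $j,\dots,J-1$. Let $\mathcal P_0$ consist of singletons, and let $\mathcal P_J=\{V\}$. These nested partitions are broadcast.

Write $C_j(v)$ for the cluster of $v$ in $\mathcal P_j$, and $\partial_j(v)$ for the number of neighbors of $v$ outside it. Each level-$j$ cluster has $R_G$-diameter at most $r_j$. Summing a geometric series gives
$$\sum_v\partial_j(v)=\tilde O(n/r_j).\tag{2}$$
This also holds for $j=0$, because $n/r_0=n^2$.

We cut the walk, up to its cover time, into consecutive *jumps*. Suppose a jump begins at time $t$ at vertex $v$. Let $j$ be the largest level with $C_j(v)\subseteq\{X_0,\dots,X_t\}$. The jump has *type* $(v,j)$, and it ends when the walk steps out of $C_j(v)$. Only the last step of a jump can discover a vertex.

For $0\le j<J$, define
$$b(v,j)=\lceil c_0(1+r_{j+1}\partial_j(v))\log n\rceil.$$
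By (2), these numbers sum to $\tilde O(n)$.

**Lemma 2.** *W.h.p. the walk makes at most $b(v,j)$ jumps of each type $(v,j)$.*

*Proof.* Call a step into $v$ from outside $C_j(v)$ an *entry*. Consider a jump of type $(v,j)$ that begins at a time $t$ other than the first visit to $v$. We claim that the step $X_{t-1}\to X_t$ is an entry.

Let the preceding jump have type $(v',j')$, so that $X_{t-1}\in C_{j'}(v')$ and $v\notin C_{j'}(v')$. That jump discovered nothing, so $C_j(v)$ was already fully visited when it began. If $X_{t-1}\in C_j(v)$, the two clusters meet, and nesting forces $C_{j'}(v')\subsetneq C_j(v)$. This contradicts the maximality of $j'$.

So all but at most one of the jumps of type $(v,j)$ begin right after an entry. These entries occur after the first visit to $v$, while some $z\in C_{j+1}(v)$ is still unvisited.

Fix $z\in C_{j+1}(v)\setminus\{v\}$. Every entry returns the walk to $v$, so the number of entries that a walk from $v$ makes before hitting $z$ is geometric. By (1) with $A=V\setminus\{z\}$, its mean is at most $\mu=r_{j+1}\partial_j(v)$. It is therefore at least $i$ with probability at most $e^{-i/(1+\mu)}$. A union bound over $v,j,z$ finishes the proof. ∎

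### 2.2 Sampling Exits

A *query* consists of a set $C\subsetneq V$, a vertex $v\in C$, and a rational $\mu\ge1$. To define its answer, draw a geometric variable $Y\in\{0,1,\dots\}$ of mean $\mu$, and run a walk from $v$ for $Y$ steps. If the walk leaves $C$, the answer is the edge by which it first does so. Otherwise the answer is its final vertex.

Put $\lambda=c_0\log n$ and $p_e=\min\{1,\lambda\kappa R_H(e)\}$ for $e\in E$. Any machine can compute $p_e$ from the endpoints of $e$, and $\sum_ep_e\le\lambda\kappa n$. A *batch* is a random subset of $E$ containing each $e$ independently with probability $p_e$.

**Lemma 3.** *With $O(\log n)$ fresh batches and no further communication, a machine can answer any query within total variation distance $n^{-c}$.*

*Proof.* Form a multigraph $\Gamma$ by contracting $V\setminus C$ to a vertex $\rho$ and deleting loops. For each $u\in C$, add an edge $u\rho$ of weight $\deg(u)/\mu$. At each step, a walk on $\Gamma$ takes an added edge with probability $1/(1+\mu)$. The edge by which it enters $\rho$ thus answers the query. By Fact 2(b), it suffices to sample a weighted random spanning tree of $\Gamma$.

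Give the added edges $p_e=1$ and include them in every batch. Start from the tree that they form, and repeat the following step. Take a fresh batch $F$, and replace the current tree $T$ by a random spanning tree of $T\cup F$ with weights $w_e/p_e$. If $T$ has the desired law, then its conditional law given $T\cup F$ is proportional to $\prod_{e\in T}w_e/p_e$. So the desired law is stationary.

Measure the distance between trees by the number of exchanges. Consider adjacent trees $T_0+e_1$ and $T_0+e_2$. Use the same batch for both, and put $Q=T_0\cup F$.

By Fact 1, except with probability $n^{-2}$, the reweighted batch has Laplacian at least $L_G/2$ before contraction. Assume this holds. If $e_i\notin Q$, then $p_{e_i}<1$, so $p_{e_i}\ge\lambda R_G(e_i)$. By Fact 2(a), the random tree of $Q+e_i$ contains $e_i$ with probability at most $2R_G(e_i)/p_{e_i}\le2/\lambda$. Given that it omits $e_i$, it is the random tree of $Q$. By Fact 2(c), the random trees of $Q+e_i$ and $Q$ can be coupled at expected distance at most $2/\lambda$. If $e_i\in Q$, they have the same law.

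The two successor trees can therefore be coupled at expected distance at most $4/\lambda+n\cdot n^{-2}\le1/2$. By path coupling [BD97], the total variation error after $i$ steps is at most $n2^{-i}$. ∎

### 2.3 Timing a Jump

Let $k=\lceil c_0\epsilon^{-2}\log n\rceil$, and define
$$\mu_i=(1+1/k)^{i-1},\qquad M_i=k+\mu_1+\dots+\mu_i=k(1+1/k)^i.$$

To sample a jump of type $(v,j)$, a machine obtains $k$ fresh random neighbors of every vertex and simulates the first $k$ steps directly. If the jump ends, the machine reports its last edge and its length. Otherwise it makes queries in $C_j(v)$ with means $\mu_1,\mu_2,\dots$, each starting at the current position. If query $i$ is the first to return an edge, the machine reports that edge and the length $\lceil M_i\rceil$.

**Lemma 4.** *If queries are answered exactly, the report can be coupled with a true jump having the same last edge. W.h.p. the reported length is correct within a factor $1\pm\epsilon$, and $O(k\log n)$ queries are made.*

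*Proof.* Take a walk from $v$ and independent geometric variables $Y_i$ of means $\mu_i$. Put $Z_i=k+Y_1+\dots+Y_i$. By the Markov property, we may answer query $i$ using the part of this walk between times $Z_{i-1}$ and $Z_i$. If that query ends the jump, the true length lies in $(Z_{i-1},Z_i]$.

For $l\le i$, the variable $Y_l$ is subexponential with parameter $O(\mu_l)$. We have $\mu_l\le M_i/k$ and $\sum_{l\le i}\mu_l^2\le M_i^2/k$. Bernstein's inequality gives
$$\Pr[|Z_i-M_i|>\epsilon M_i/4]\le2e^{-\Omega(\epsilon^2k)}.$$

Expected hitting times in $G$ are at most $n^3$, so w.h.p. the jump has at most $n^4$ steps. Take a union bound over the $O(k\log n)$ indices needed for $M_i$ to exceed $2n^4$. Both claims follow, since $M_i/M_{i-1}=1+1/k$. ∎

### 2.4 Putting It All Together

> **Algorithm 1: Discovery sequence**
> 1. Compute $H$ and the partitions $\mathcal P_j$.
> 2. Create $b(v,j)$ tasks of each type $(v,j)$, and divide them evenly among the machines.
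> 3. For each task, deliver $O(k\log^2n)$ batches and $k$ random neighbors of every vertex.
> 4. Sample one jump per task and send its report to machine 1, which keeps a stack for each type.
> 5. Machine 1 starts at $v_0$. It repeatedly determines the current type, pops a report, moves to the head of the reported edge, and advances a clock by the reported length. At each new vertex it outputs the edge and the clock.

*Proof of Theorem 1.* First suppose that the stacks are infinite and that queries are exact and unlimited. Attach to each report the true jump supplied by Lemma 4. These jumps are independent, and the stack to be popped depends only on earlier jumps. By the strong Markov property, the popped jumps concatenate to a random walk from $v_0$, run until it covers $G$.

The output edges are the discovery sequence of this walk. Each $t_i$ is a sum of jump lengths, and $\hat t_i$ is the sum of their estimates.

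By Lemmas 2 and 4, w.h.p. the finite stacks and query allowances suffice, and all estimates are accurate. There are polynomially many queries. So by Lemma 3, with a larger constant, the real and ideal executions can be coupled to agree w.h.p.

It remains to bound the communication. Each machine has $\tilde O(1)$ tasks, and only the sending of batches needs balancing. Give edge $e$ the size $\lceil np_e\rceil\le n$. The sizes sum to $\tilde O(n^2)$. Using prefix sums, redistribute the edges so that each machine holds total size $\tilde O(n)$. Each machine then flips the coins of its edges for all batches.

By Chernoff bounds, every machine sends and receives $\tilde O(kn)$ words w.h.p., and we abort otherwise. The whole algorithm is thus a constant number of routing steps of load $\tilde O(\epsilon^{-2}n)$. ∎

## 3 Fast Random Walk Without Doubling

Set
$$\ell=\lfloor n^{1/7}\rfloor,\qquad\delta=\ell^{-2},\qquad s=8\ell^3,$$
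so that $4s\le\sqrt n$.

### 3.1 Neighborhoods from a Semidefinite Program

Consider the following program over unit vectors $(\psi_v)_{v\in V}$:
$$\text{minimize }\ \mathcal E_H(\psi)\qquad\text{subject to}\qquad\sum_u\langle\psi_u,\psi_v\rangle^2\le s\ \text{ for all }v.$$
It is convex in the Gram matrix, and the identity matrix is strictly feasible. Each machine runs the same deterministic ellipsoid computation and obtains the same feasible solution, within $1/n$ of optimal. Define
$$d(u,v)=\|\psi_u-\psi_v\|,\qquad N(v)=\{u:d(u,v)\le1\}.$$
Every $u\in N(v)$ has $\langle\psi_u,\psi_v\rangle\ge1/2$, so $|N(v)|\le4s$.

**Lemma 5.** *There are nonnegative unit vectors $\phi_v\in\mathbb R^V$ and a number $K=O(\kappa\log^2n)$ with the following properties.*

- *(a) If $\phi_u(x)>0$ and $\phi_v(x)>0$ for some $x$, then $u\in N(v)$.*
- *(b) For every $f:V\to\mathbb R_{\ge0}$ with at most $s$ nonzero values, the function $f\phi:v\mapsto f_v\phi_v$ satisfies $\mathcal E_G(f\phi)\le K\mathcal E_G(f)$.*

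*Proof.* We use the following identity for unit vectors $\xi,\zeta$:
$$\|a\xi-b\zeta\|^2=(a-b)^2+ab\|\xi-\zeta\|^2.\tag{3}$$
We first show that every $f$ as in (b) satisfies
$$\sum_{uv\in H}w_{uv}(f_u^2+f_v^2)\,d(u,v)^2\le8\,\mathcal E_H(f).\tag{4}$$

Let $U$ be the support of $f$, and scale so that $\max f=1/\sqrt2$. Put $h_v=\sqrt{1-f_v^2}$ and $\psi'_v=(h_v\psi_v,f_v)$, a unit vector. Cauchy–Schwarz against the unit vector $(h_u,f_u)$ gives
$$\langle\psi'_u,\psi'_v\rangle^2\le h_v^2\langle\psi_u,\psi_v\rangle^2+f_v^2\,\mathbf 1[u\in U].$$
The sum over $u$ is at most $s$, so $\psi'$ is feasible.

We have $|h_u-h_v|\le|f_u-f_v|$ and $h_uh_v\le1-(f_u^2+f_v^2)/2$. By near-optimality and (3),
$$\mathcal E_H(\psi)-\frac1n\le\mathcal E_H(\psi')\le2\mathcal E_H(f)+\mathcal E_H(\psi)-\frac12\sum_{uv\in H}w_{uv}(f_u^2+f_v^2)\,d(u,v)^2.$$
Since $f$ vanishes somewhere and $G$ is connected, $\mathcal E_H(f)\ge\mathcal E_G(f)\ge1/(2n)$. This proves (4).

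Now put $\beta=2\ln n$, and define
$$a_v(x)=\max\{e^{-\beta d(v,x)}-1/n,\ 0\},\qquad\phi_v=a_v/\|a_v\|.$$
Note that $\|a_v\|\ge a_v(v)=1-1/n$. If $\phi_v(x)>0$ then $d(v,x)<1/2$, which gives (a).

Suppose $\beta d(u,v)\le1$. The triangle inequality and the bound $e^t-1\le2t$ on $[0,1]$ give
$$|a_u(x)-a_v(x)|\le2\beta d(u,v)\,(a_v(x)+1/n).$$
Hence $\|a_u-a_v\|\le4\beta d(u,v)\|a_v\|$, and so $\|\phi_u-\phi_v\|\le8\beta d(u,v)$. This last bound is trivial when $\beta d(u,v)>1$. By (3) and (4),
$$\mathcal E_G(f\phi)\le\mathcal E_H(f\phi)\le(1+256\beta^2)\,\mathcal E_H(f)\le(1+256\beta^2)\,\kappa\,\mathcal E_G(f).\qquad∎$$

A *hop* from $v$ is a walk on $G$ from $v$, stopped on leaving $N(v)$. Any walk splits into consecutive hops. The next lemma controls the walk on $G$, although the neighborhoods were computed from $H$ alone.

**Lemma 6.** *If $|U|\le s$, a walk started in $U$ stays in $U$ throughout its first $m$ hops with probability at most $2Kn^3(1-\frac1{2K})^m$.*

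*Proof.* For $u,v\in U$, put $B(v,u)=g_{N(v)\cap U}(v,u)$. Let $y$ be a probability vector on $U$ and let $f=g_Uy$, so that $\mathcal E_G(f)=y^\top g_Uy$.

For $x\in V$, put $y^x_v=y_v\phi_v(x)$ and $f^x_v=f_v\phi_v(x)$. Both vectors are supported on $U_x=\{v\in U:\phi_v(x)>0\}$. Applying Cauchy–Schwarz twice,
$$y^\top g_Uy=\sum_x\langle y^x,f^x\rangle\le\Big(\sum_x(y^x)^\top g_{U_x}y^x\Big)^{1/2}\Big(\sum_x\mathcal E_G(f^x)\Big)^{1/2}.$$

If $v\in U_x$, then $U_x\subseteq N(v)\cap U$ by Lemma 5(a), so $g_{U_x}(v,u)\le B(v,u)$. As $\langle\phi_u,\phi_v\rangle\le1$, the first sum on the right is at most $y^\top By$. The second equals $\mathcal E_G(f\phi)$, which is at most $Ky^\top g_Uy$ by Lemma 5(b). Thus $y^\top By\ge y^\top g_Uy/K$.

By (1), $y^\top g_Uy\ge\|y\|^2/n\ge n^{-2}$. So every probability vector $y$ on $U$ satisfies
$$y^\top\Big(B-\frac{g_U}{2K}\Big)y\ge\frac1{2Kn^2}.$$
By the minimax theorem, there is a single probability vector $z$ such that $\Phi=g_Uz$ satisfies
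$$(Bz)(v)\ge\frac{\Phi(v)+n^{-2}}{2K}\qquad\text{for all }v\in U.\tag{5}$$

Now $\Phi(v)$ is the expected sum of $z(X_t)/\deg(X_t)$ collected by a walk from $v$ before it leaves $U$. The part collected before it leaves $N(v)\cap U$ is $(Bz)(v)$. By the strong Markov property and (5),
$$\mathbb E_v[\Phi(\text{end of the hop});\ \text{the hop stays in }U]=\Phi(v)-(Bz)(v)\le\Big(1-\frac1{2K}\Big)\Phi(v).$$
On $U$ we have $1/(2Kn^2)\le Bz\le\Phi\le n$. Iterating the inequality $m$ times proves the lemma. ∎

### 3.2 Generating and Composing Short Walks

**Lemma 7.** *Suppose each machine $v$ knows a set $A_v\ni v$ of size at most $\sqrt n$. In $O(1)$ rounds, each $v$ can draw $O(n)$ independent walks from $v$, each stopped on leaving $A_v$ or after $\ell$ steps.*

*Proof.* For all $a,b\in A_v$, machine $v$ reads the position of $b$ in the adjacency list of $a$, if there is one. It simulates steps by choosing uniform list positions. A position that it does not recognize is a step out of $A_v$, and it ends the walk. One further read per walk identifies the last vertex. ∎

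**Lemma 8.** *Suppose that one of the following is stored and available to reads:*

- *(a) at most $\sqrt n$ sequences, each of $\mathrm{poly}(\log n)$ maps $V\to V$;*
- *(b) one sequence of at most $n$ maps $S\to S$, where $S$ is known and $|S|\le n^{29/30}$.*

*In $O(1)$ rounds, each machine can learn the trajectory of one starting point of its choice through each sequence.*

*Proof.* Divide each sequence into groups of $h$ consecutive maps. We compute and store all prefix compositions within each group. In case (b), take $h=\lfloor n^{1/30}\rfloor$, so that one machine can read a whole group.

In case (a), take $h=\lceil\sqrt{\log n}\rceil$, and divide $V$ into $h$ blocks of size $O(n/h)$. For a group $f_1,\dots,f_h$, assign a machine to each of the $h^h=n^{o(1)}$ sequences of blocks $(V_1,\dots,V_h)$. There are enough machines for all groups. The assigned machine reads the restrictions $f_i|_{V_i}$, which take $O(n)$ words. It then stores the trajectories whose input to $f_i$ lies in $V_i$ for every $i$. These also take $O(n)$ words, and each trajectory is stored by exactly one machine.

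Repeat on the sequence of group compositions. In either case there are $O(1)$ levels. Descending the levels, a machine reads its position at the start of every group, and finally its position after every map. ∎

### 3.3 Leaps

Given sets $A(v)\ni v$, a *leap* from $v$ is a walk from $v$ stopped on leaving $A(v)$ or after $\ell$ steps. It *lands at $u$* if it ends by leaving $A(v)$ at $u$.

**Lemma 9.** *In $O(1)$ rounds, each machine $v$ can compute a set $A(v)\ni v$ of size at most $\sqrt n$. W.h.p. these sets are such that, for all $u$ and $v$, a leap from $v$ lands at $u$ with probability at most $2\delta$.*

*Proof.* Choose $m=O(K\log n)$ so that the bound in Lemma 6 is at most $\delta$. A *probe* from $v$ is a walk stopped after $m$ hops or $\ell$ steps, whichever comes first. Let $\pi_v(u)$ be the probability that it visits $u$. The set $U_v=\{u:\pi_v(u)\ge\delta/4\}$ has size at most $4(\ell+1)/\delta\le s$.

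To sample probes, every vertex uses Lemma 7 to draw $m$ hops, each truncated to $\ell$ steps. Let $f_i(u)$ be the endpoint of the $i$-th hop of $u$. By Lemma 8(a), each $v$ learns its trajectory through $f_1,\dots,f_m$. It reads the corresponding hops and keeps at most the first $\ell$ steps of their concatenation. This is a probe from $v$, because truncating a hop affects only times after $\ell$.

Run $O(\delta^{-1}\log n)\le\sqrt n$ independent repetitions in parallel. Each machine stores and reads $\tilde O(\ell^3)$ words of hops. Let $A(v)$ consist of the vertices seen in at least a $\delta/2$ fraction of the probes from $v$. By Chernoff bounds, w.h.p.
$$\{u:\pi_v(u)\ge\delta\}\subseteq A(v)\subseteq U_v.$$
If a step fails or the set is too large, put $A(v)=\{v\}$.

Assume the inclusions hold, and take a fresh walk from $v$. By Lemma 6, except with probability $\delta$, it leaves $U_v$ within $m$ hops. It has then left $A(v)$ as well, so its leap is a prefix of its probe. The leap therefore lands at a given $u\notin A(v)$ with probability at most $\delta+\pi_v(u)\le2\delta$. ∎

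### 3.4 The Algorithm

> **Algorithm 2: Walks of length $n$**
> 1. Compute the sets $A(v)$. Put each vertex in a set $S$ independently with probability $1/\lceil\ell^{1/4}\rceil$, and broadcast $S$.
> 2. Create $q=\lceil2n/\ell\rceil$ independent *tables*, each with a stack of $O(1)$ leaps for every vertex.
> 3. For every table and every starting vertex, join leaps into a *segment* of between $\ell/2$ and $\ell$ steps that ends in $S$.
> 4. Compose the endpoint maps of the tables. Each machine reads the segments along its own trajectory.

*Proof of the upper bound in Theorem 2.* First imagine that the stacks are infinite. Starting at $x$ and repeatedly popping a leap from table $i$ produces a random walk $W_{i,x}$. The stacks are restored for each new $x$. The segment $(i,x)$ is the prefix of $W_{i,x}$ up to the first time in $[\ell/2,\ell]$ at which it is in $S$, or up to time $\ell$ if there is no such time. Let $F_i(x)$ be its endpoint.

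Fix any sets $A(\cdot)$ and $S$. Segments end at stopping times, and the tables are independent. Hence the segments $(1,v),(2,F_1(v)),\dots$ concatenate to an exact random walk from $v$ with at least $n$ steps. We show that two properties hold w.h.p.

*Stacks of constant depth suffice.* A segment uses at most $\ell$ leaps, and each one after the first starts where its predecessor landed. By Lemma 9, the probability that $D$ of them land at a given vertex is at most $\binom\ell D(2\delta)^D\le(2/\ell)^D$. For a large constant $D$, a union bound over tables, starts, and vertices shows that depth $D$ suffices.

*Every segment ends in $S$.* By Fact 4 and Markov's inequality, any $O(\ell^{0.9})$ steps visit $\ell^{0.3}$ distinct vertices with probability at least $1/2$, whatever the past. So $W_{i,x}$ visits that many vertices during $[\ell/2,\ell]$, except with probability $e^{-\Omega(\ell^{0.1})}$. The set $S$ is independent of this walk, and misses all of these vertices with probability $e^{-\Omega(\ell^{0.05})}$. Also, $|S|\le n^{29/30}$ w.h.p.

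We now count rounds. Every vertex draws its $Dq$ leaps by Lemma 7, and they occupy $O(q\ell)=O(n)$ words. Assign $\lfloor n/q\rfloor=\Theta(\ell)$ machines to each table. Each reads the endpoints and lengths of the table's $Dn$ leaps. To do without the leaps' interiors, it also reads one further item per leap: the last time, if any, at which that leap is in $S$, together with the vertex at that time.

This item tells the machine which leap contains the first visit to $S$ at or after time $\ell/2$. It does not give the position of that visit within the leap. For that, the owner of each leap stores, for each offset in the leap, its next visit to $S$ from that offset on. This again takes $O(n)$ words per machine. One read per starting vertex then gives $F_i(x)$ and the length of the segment, for all $x\in V$.

Machine $v$ reads $F_1(v)\in S$. By Lemma 8(b), applied to $F_2,\dots,F_q$ restricted to $S$, it learns where each of its segments starts. The machines of each table divide the $n$ requesters evenly, and send each one the list of at most $\ell$ leaps in its segment, with their lengths. Every machine sends and receives $O(n)$ words. Finally, $v$ reads the $O(n)$ vertices of its segments.

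If a stack runs out, a segment ends outside $S$, or $S$ is too large, some machine detects it. Machine 1 then collects the graph, the sets, and the tables, extends the stacks, and completes the same process. This happens with probability at most $n^{-c}$, and it leaves the output distribution exact.

For $\tau>n$, repeat $\lceil\tau/n\rceil$ times with fresh randomness. After each repetition, every machine reads the walk belonging to its current endpoint. ∎

*Proof of the lower bound.* We may assume $n\le\tau\le n^{2-\eta}$. Suppose that, on every connected graph, machine 1 outputs its walk within $r$ rounds with probability at least $1/2$. Draw the input from $G(n,p)$ with $p=n^{-\eta/4}$. With probability $1-o(1)$, it is connected and has minimum degree $d\ge np/2$.

A step repeats the edge of the preceding step with probability at most $1/d$. It repeats the edge of any given earlier step with probability at most $2/d^2$. Apart from the first step, it touches vertex 1 with probability at most $2/d$. Since $\tau/d^2=o(1)$, the walk contains at least $\tau/2$ distinct edges avoiding vertex 1, with probability $1-o(1)$.

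Fix all coins and the edges at vertex 1. Within $r$ rounds, machine 1 has at most $2^{O(rn\log n)}$ possible outputs. An output with $\tau/2$ distinct edges avoiding vertex 1 is contained in the graph with probability at most $p^{\tau/2}$. Therefore
$$\tfrac12-o(1)\le2^{O(rn\log n)}\,n^{-\eta\tau/8},$$
and $r=\Omega(\tau/n)$. ∎

## 4 Conclusion

On unweighted undirected graphs, the CongestedClique can sample the order in which a walk discovers the vertices, with approximate discovery times, in polylogarithmically many rounds. It can also deliver explicit walks of polynomial length as fast as a machine can receive them. Exact discovery times and directed graphs are natural next targets. It would also be interesting to know whether a single walk of nearly $n^2$ steps, stored across all the machines, can be generated in $O(1)$ rounds.

## 5 Appendix: A Crude Sparsifier in Constant Rounds

We prove Lemma 1 from two published results.

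- A simple $N$-vertex graph has a linear sketch of $\tilde O(N)$ bits, including its random seed, from which a constant-factor spectral sparsifier with $\tilde O(N)$ edges can be recovered w.h.p. in polynomial time [KLM+14, Theorem 1].
- In $O(1)$ CongestedClique rounds, one can w.h.p. compute a spanner with $O(n)$ edges and stretch $O(\log n)$ of a graph with polynomially bounded integer lengths [CZ22].

**Step 1: A smaller graph.** Let $p=\lceil\log n\rceil^{-\gamma}$ for a large integer constant $\gamma$. Put each vertex in a set $Z$ independently with probability $p$. Call $u$ *big* if $\deg(u)\ge c_0p^{-1}\log n$, and let $Z_u$ be its set of neighbors in $Z$. W.h.p. $|Z|=\Theta(pn)$, and $|Z_u|\ge p\deg(u)/2$ for every big $u$.

Each big $u$ assigns to each incident edge $e$ a vertex $a(u,e)\in Z_u$, using each vertex $O(1/p)$ times. Form a multigraph $G'$ on $Z$, discarding loops, from:

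- an edge $a(u,e)\,a(v,e)$ for each edge $e=uv$ with both ends big;
- a bounded-degree graph $X_u$ on $Z_u$ with spectral gap $\Omega(1)$, for each big $u$.

The edges of $G'$ route through $G$ along paths of length at most 3, with congestion $O(1/p)$. Hence $\mathcal E_{G'}\le O(1/p)\,\mathcal E_G$, and $R_G\le O(1/p)\,R_{G'}$ within each component of $G'$.

Sort the edges of $G'$ to find their multiplicities. Writing these in binary expresses $G'$ as a weighted sum of $O(\log n)$ simple graphs. Using a broadcast seed, each machine sketches the edges it holds. For large $\gamma$, these sketches together take at most $n$ words. So they can be summed in $O(1)$ rounds, with one machine per coordinate.

Machine 1 decodes the sums and broadcasts a sparsifier of $G'$. Within each component of $G'$, every machine can now compute values $R'$ with $R_G\le R'=\Theta(R_{G'}/p)$. By Foster's theorem, $\sum_{e\in G'}R'(e)=O(n)$.

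**Step 2: Resistance overestimates.** For big $u$ and $a\in Z_u$,
$$R_G(u,a)\le\theta(u,a):=\frac2{|Z_u|}\Big(1+\sum_{b\in Z_u}R'(a,b)\Big).$$
To see this, spread a unit flow from $u$ evenly over $Z_u$, which has energy $1/|Z_u|$. Add the average of the electrical flows from the vertices $b\in Z_u$ to $a$, and use convexity of energy.

Since $R_{G'}$ is a squared Euclidean distance, the spectral gap of $X_u$ gives
$$\sum_{a\in Z_u}\theta(u,a)\le2+O(1)\sum_{e\in X_u}R'(e).$$

For an edge $e=uv$ with both ends big, let $a=a(u,e)$ and $b=a(v,e)$. Use the estimate $\theta(u,a)+R'(a,b)+\theta(v,b)$, which is at least $R_G(e)$. For every other edge, use the estimate 1. The estimates sum to $O(np^{-1}\log n)$. The endpoints compute them in $O(1)$ rounds, rounding up to powers of two.

Apply Fact 1 with probabilities that are powers of two, and double the weights. W.h.p. this gives a graph $G_1$ with $m_1=\tilde O(n)$ edges and $L_G\preceq L_{G_1}\preceq3L_G$.

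**Step 3: Linear size.** We follow the scaling idea of [KMP10]. Compute a spanner $H_0$ of $G_1$ for the lengths $1/w_e$, scaled to integers. Let $\sigma=\lceil m_1\log^2n/n\rceil$ and $G_2=G_1+\sigma H_0$. Then $L_G\preceq L_{G_2}\preceq3(1+\sigma)L_G$.

For an edge $e\notin H_0$, its spanner path shows that $w_eR_{G_2}(e)=O(\log n/\sigma)$. By Fact 1, we may keep all of $H_0$ and keep each other edge with probability $O(\log^2n/\sigma)$. W.h.p. this leaves $O(n)$ edges. Doubling the weights and broadcasting the result gives $H$, with $\kappa=\mathrm{poly}(\log n)$. ∎
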